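\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\scal}[2]{\left\langle {#1},{#2} \right\rangle}
\newcommand{\nnn}{{n\in\mathbb N}}
\newcommand{\RR}{\mathbb R}
\newcommand{\RPP}{\mathbb R_{++}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}

\begin{document}

\title{\bfseries Computing the resolvent of a sum:\\ a convergence proof from one inequality}
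\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dao and Phan on computing the resolvent of the sum of two weakly monotone operators in a real Hilbert space. Uniqueness of the solution and the strong, weak, and linear convergence of the method all follow from one known inequality, which we derive by adding two monotonicity relations. The only outside results used are Minty's theorem and the weak sequential compactness of closed balls. The consequences for proximity operators and for best approximation are also recovered.
\end{abstract}

{\small
\noindent{\bfseries AMS Subject Classifications:}
Primary: 47H05, 49M27; Secondary: 47H10, 65K05.

\noindent{\bfseries Keywords:}
Best approximation, Douglas--Rachford algorithm, linear convergence, Peaceman--Rachford algorithm, resolvent, strong convergence, weak monotonicity.
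}

\section{Introduction}

In this paper, we return to the problem of \emph{evaluating the resolvent of $A+B$ when only the resolvents of $A$ and of $B$ are available}. Projecting a point onto the intersection of two convex sets is its best known instance.

For maximally monotone operators, iterative solutions were given in \cite{BC08,Com09} and later in \cite{AC19,ABMW18}. Dao and Phan \cite[Theorem~3.2]{DP18} allowed weakly monotone operators and obtained strong, weak, and linear convergence for a whole family of methods. Their proof reformulates the problem and then calls on three convergence theorems: one for the \emph{Douglas--Rachford algorithm} \cite[Theorem~26.11]{BC17}, one for the \emph{Peaceman--Rachford algorithm} \cite[Proposition~26.13]{BC17}, and one for the linear rate \cite[Theorem~4.8]{DP19}. The reformulation was developed into a general framework in \cite{ACT21}. The most direct treatment of the strong and weak convergence that we know is due to Arag\'on-Artacho and Torregrosa-Bel\'en \cite[Theorems~3.3 and~3.6]{AT22}, who also allow a third operator and variable relaxation. They start from an inequality for the residual of the iteration, and they identify weak cluster points by means of an auxiliary maximally monotone operator on a product space. The linear rate is usually proved separately, by showing that a reflected resolvent is a contraction \cite{Gis17,MV18,DP19}.

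\emph{Our aim is to show that the residual inequality alone yields the entire theorem of Dao and Phan.} The inequality compares two arbitrary points. At two fixed points, it gives uniqueness of the solution. At an iterate and a fixed point, it gives strong and linear convergence. At an iterate and a weak cluster point, it shows that the latter is fixed, which leads to weak convergence. The three convergence theorems, the product space, and the contraction estimate thus all become unnecessary. The individual estimates are known, and Remark~\ref{r:credit} gives their sources; our contribution is the shorter route through them.

Section~\ref{s:prep} fixes notation and proves one lemma on resolvents. The theorem and its proof occupy Section~\ref{s:main}, and two applications follow in Section~\ref{s:appl}.

\section{Preparation}
\label{s:prep}

Let $X$ be a real Hilbert space with inner product $\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$. We write $\mathbb N=\{0,1,\dots\}$ and $\RPP=\left]0,+\infty\right[$. The symbols $\dom$, $\ran$, $\gra$, $\zer$, and $\Fix$ stand for the domain, range, graph, zero set, and fixed point set of an operator. The \emph{resolvent} of $A\colon X\rightrightarrows X$ is $J_A:=(\Id+A)^{-1}$.

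For $\alpha\in\RR$, the operator $A$ is \emph{$\alpha$-monotone} if
\begin{equation}
\forall (x,u),(y,v)\in\gra A,\quad \scal{x-y}{u-v}\geq\alpha\|x-y\|^2,
\end{equation}
and \emph{maximally $\alpha$-monotone} if, moreover, it has no proper $\alpha$-monotone extension. When $\alpha=0$, the prefix is omitted. We call $A$ \emph{$\ell$-Lipschitz continuous} if it is single-valued on $\dom A$ and $\|Ax-Ay\|\leq\ell\|x-y\|$ for all $x,y\in\dom A$.

Two classical facts will be used.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{f:minty}
\emph{Minty's theorem} \cite{Min62}, \cite[Theorem~21.1]{BC17}: if $M\colon X\rightrightarrows X$ is maximally monotone, then $\ran(\Id+M)=X$.
\item\label{f:weak}
Every bounded sequence in $X$ has a \emph{weak cluster point}, that is, a weak limit of a subsequence. Hence a bounded sequence with only one weak cluster point converges weakly to it.
\end{enumerate}
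Minty's theorem enters only in the next lemma, to ensure that the iteration is defined. The lemma is known (see \cite[Proposition~2.1]{DP18} and \cite[Lemma~3.3]{DP19}); we prove it from the definitions.

\begin{lemma}[resolvent after an affine change]
\label{l:resol}
Let $A$ be maximally $\alpha$-monotone, let $q,s\in X$, and let $\theta,\gamma\in\RPP$ and $\sigma\in\RR$ satisfy $\mu:=\gamma(\theta\alpha+\sigma)\geq0$. Then the resolvent $J$ of $\gamma\big(A\circ(\theta\Id-q)+\sigma\Id-s\big)$ is single-valued with full domain, and
\begin{equation}
\label{e:firm}
\forall x,x'\in X,\quad \scal{x-x'}{Jx-Jx'}\geq(1+\mu)\|Jx-Jx'\|^2.
\end{equation}
If $1+\gamma\sigma\neq0$, then also
\begin{equation}
\label{e:formula}
\forall x\in X,\quad \theta Jx-q=J_{\frac{\gamma\theta}{1+\gamma\sigma}A}\left(\frac{\theta(x+\gamma s)}{1+\gamma\sigma}-q\right).
\end{equation}
\end{lemma}
\begin{proof}
By definition,
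\begin{equation}
\label{e:def}
a\in Jx\iff x+\gamma s=(1+\gamma\sigma)a+\gamma u\quad\text{for some }u\in A(\theta a-q).
\end{equation}
Two such triples $(x,a,u)$ and $(x',a',u')$ satisfy $\scal{u-u'}{a-a'}\geq\theta\alpha\|a-a'\|^2$, so $\scal{x-x'}{a-a'}\geq(1+\mu)\|a-a'\|^2$. This gives \eqref{e:firm} and, for $x=x'$, single-valuedness. In the variable $p:=\theta a-q$, the condition in \eqref{e:def} reads
\begin{equation}
\label{e:defp}
\theta(x+\gamma s)-(1+\gamma\sigma)q\in(1+\gamma\sigma)p+\gamma\theta Ap.
\end{equation}
The right-hand side is $(1+\mu)(\Id+M)p$, where $M:=c(A-\alpha\Id)$ and $c:=\gamma\theta/(1+\mu)>0$. The operator $M$ is maximally monotone, since the bijection $(p,u)\mapsto(p,c(u-\alpha p))$ matches $\alpha$-monotone graphs with monotone graphs. By \ref{f:minty}, \eqref{e:defp} has a solution $p$ for every $x$. Dividing \eqref{e:defp} by $1+\gamma\sigma$ gives \eqref{e:formula}.
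\end{proof}

\section{Main results}
\label{s:main}

Fix $A,B\colon X\rightrightarrows X$, $\omega\in\RPP$, and $r\in X$. The task is to compute $J_{\omega(A+B)}(r)$. As in \cite{DP18}, let $\theta\in\RPP$, $\sigma,\tau\in\RR$, and $q,r_A,r_B\in X$ satisfy
\begin{equation}
\label{e:parameters}
\sigma+\tau=\frac{\theta}{\omega}\quad\text{and}\quad r_A+r_B=\frac{q+r}{\omega},
\end{equation}
and set
\begin{equation}
A_\sigma:=A\circ(\theta\Id-q)+\sigma\Id-r_A\quad\text{and}\quad B_\tau:=B\circ(\theta\Id-q)+\tau\Id-r_B.
\end{equation}
Given $\gamma\in\RPP$, we abbreviate
\begin{equation}
J_1:=J_{\gamma A_\sigma},\quad J_2:=J_{\gamma B_\tau},\quad T:=(2J_2-\Id)(2J_1-\Id),\quad S:=\theta J_1-q.
\end{equation}
For $\kappa\in\left]0,1\right]$ and $x_0\in X$, the method generates the sequence
\begin{equation}
\label{e:x+}
\forall\nnn,\quad x_{n+1}:=(1-\kappa)x_n+\kappa Tx_n,
\end{equation}
and its output at step $n$ is $Sx_n$.

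The following result is \cite[Theorem~3.2]{DP18}, with the linear rate made explicit. The hypothesis $\alpha+\beta>-1/\omega$ listed there follows from \eqref{e:parameters} and \eqref{e:sigma-tau}, so we omit it.

\begin{theorem}[Dao--Phan]
\label{t:main}
Let $A$ be maximally $\alpha$-monotone, let $B$ be maximally $\beta$-monotone, and let $r\in\ran(\Id+\omega(A+B))$. Assume that
\begin{equation}
\label{e:sigma-tau}
\theta\alpha+\sigma>0\quad\text{and}\quad\theta\beta+\tau\geq0,
\end{equation}
and that $1+\gamma\sigma\neq0$ and $1+\gamma\tau\neq0$. Then $J_1$ and $J_2$ are single-valued with full domain and, for all $x\in X$,
\begin{subequations}
\label{e:explicit}
\begin{align}
Sx=\theta J_1x-q&=J_{\frac{\gamma\theta}{1+\gamma\sigma}A}\left(\frac{\theta(x+\gamma r_A)}{1+\gamma\sigma}-q\right),\\
\theta J_2x-q&=J_{\frac{\gamma\theta}{1+\gamma\tau}B}\left(\frac{\theta(x+\gamma r_B)}{1+\gamma\tau}-q\right).
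\end{align}
\end{subequations}
Moreover, $J_{\omega(A+B)}(r)$ consists of one point $p$, the set $\Fix T$ is nonempty, and $S\overline{x}=p$ for every $\overline{x}\in\Fix T$. The sequence \eqref{e:x+} has the following properties:
\begin{enumerate}
\item\label{t:strong}
$(Sx_n)_\nnn$ converges strongly to $p$.
\item\label{t:weak}
If $\kappa<1$, then $(x_n)_\nnn$ converges weakly to a point of $\Fix T$.
\item\label{t:linear}
If $A$ is $\ell$-Lipschitz continuous, then $\Fix T$ consists of one point $\overline{x}$ and
\begin{equation}
\label{e:rate}
\forall\nnn,\quad\|x_{n+1}-\overline{x}\|\leq\rho\|x_n-\overline{x}\|\quad\text{and}\quad\|Sx_n-p\|\leq\theta\rho^n\|x_0-\overline{x}\|,
\end{equation}
where $\rho:=\sqrt{1-4\kappa\mu/L^2}<1$, $\mu:=\gamma(\theta\alpha+\sigma)$, and $L:=\max\{1+\mu,\ |1+\gamma\sigma|+\gamma\theta\ell\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The claims about $J_1$ and $J_2$ follow from Lemma~\ref{l:resol}. Set $\mu:=\gamma(\theta\alpha+\sigma)>0$ and define the \emph{residual} $F:=J_1-J_2(2J_1-\Id)$. Then $T=\Id-2F$, so
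\begin{equation}
\Fix T=\zer F\quad\text{and}\quad x_{n+1}=x_n-2\kappa Fx_n.
\end{equation}

\emph{The inequality.}
Let $x,y\in X$ and put $d:=x-y$, $a:=J_1x-J_1y$, and $b:=J_2(2J_1x-x)-J_2(2J_1y-y)$. Applying \eqref{e:firm} to $J_1$ and to $J_2$ gives
\begin{equation}
\label{e:two}
\scal{d}{a}\geq(1+\mu)\|a\|^2\quad\text{and}\quad\scal{2a-d}{b}\geq\|b\|^2.
\end{equation}
Their sum is $\scal{d}{a-b}\geq\|a-b\|^2+\mu\|a\|^2$, that is,
\begin{equation}
\label{e:key}
\scal{x-y}{Fx-Fy}\geq\|Fx-Fy\|^2+\mu\|J_1x-J_1y\|^2.
\tag{$\ast$}
\end{equation}

\emph{The solution.}
Let $p$ be any point of the nonempty set $J_{\omega(A+B)}(r)$, and let $z:=(p+q)/\theta$. By \eqref{e:parameters},
\begin{equation}
A_\sigma z+B_\tau z=Ap+Bp+(p-r)/\omega\ni0,
\end{equation}
so there is $w\in A_\sigma z$ with $-w\in B_\tau z$. Then $J_1(z+\gamma w)=z=J_2(z-\gamma w)$, and hence $F(z+\gamma w)=0$. Now \eqref{e:key} shows that $J_1$ is constant on $\zer F$. Thus $J_1\overline{x}=z$ and $S\overline{x}=p$ for every $\overline{x}$ in the nonempty set $\zer F$. In particular, $p$ is unique.

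\ref{t:strong}: For every $\overline{x}\in\zer F$, inequality \eqref{e:key} at $(x_n,\overline{x})$ gives
\begin{equation}
\label{e:descent}
\begin{aligned}
\|x_{n+1}-\overline{x}\|^2
&=\|x_n-\overline{x}\|^2-4\kappa\scal{x_n-\overline{x}}{Fx_n}+4\kappa^2\|Fx_n\|^2\\
&\leq\|x_n-\overline{x}\|^2-4\kappa(1-\kappa)\|Fx_n\|^2-4\kappa\mu\|J_1x_n-z\|^2.
\end{aligned}
\end{equation}
Therefore $(\|x_n-\overline{x}\|)_\nnn$ is nonincreasing and converges, and both subtracted terms tend to $0$. Since $\kappa\mu>0$, we get $Sx_n-p=\theta(J_1x_n-z)\to0$.

\ref{t:weak}: By \eqref{e:descent}, $(x_n)_\nnn$ is bounded and, as $\kappa<1$, $Fx_n\to0$. Let $y$ be the weak limit of a subsequence $(x_{k_n})_\nnn$. By \eqref{e:key},
\begin{equation}
\label{e:cluster}
\|Fx_{k_n}-Fy\|^2\leq\scal{x_{k_n}-y}{Fx_{k_n}}-\scal{x_{k_n}-y}{Fy}\to0,
\end{equation}
so $Fy=0$. If $y'$ is also a weak cluster point, then \eqref{e:descent} applies to both $y$ and $y'$, and so
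\begin{equation}
2\scal{x_n}{y-y'}=\|x_n-y'\|^2-\|x_n-y\|^2+\|y\|^2-\|y'\|^2
\end{equation}
converges. Its limit equals both $2\scal{y}{y-y'}$ and $2\scal{y'}{y-y'}$, whence $y=y'$. The claim follows from \ref{f:weak}.

\ref{t:linear}: Note that $\rho\in\left[0,1\right[$ because $L^2\geq(1+\mu)^2\geq4\kappa\mu>0$. Let $\overline{x}\in\zer F$. By \eqref{e:def},
\begin{equation}
\label{e:reverse}
\|x_n-\overline{x}\|=\big\|(1+\gamma\sigma)(J_1x_n-z)+\gamma\big(A(Sx_n)-Ap\big)\big\|\leq L\|J_1x_n-z\|.
\end{equation}
Substituting this into \eqref{e:descent} gives the first estimate in \eqref{e:rate}. Hence $x_n\to\overline{x}$, so $\overline{x}$ is unique. The second estimate follows since $\|J_1x_n-z\|\leq\|x_n-\overline{x}\|$ by \eqref{e:firm} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}[sources and comparison]
\label{r:credit}
We indicate where each step comes from and what it replaces.
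\begin{enumerate}
\item
Inequality \eqref{e:key} and its derivation are the two-operator, strongly monotone case of \cite[Lemma~3.2]{AT22}; related identities appear in \cite{BM17}. Estimates of the type \eqref{e:descent} go back to Lions and Mercier \cite{LM79}; see also \cite[Theorem~4.2]{DP19}.
\item
The limit \eqref{e:cluster} is the standard argument for Browder's demiclosedness principle \cite{Bro68} in the firmly nonexpansive case, and the comparison of two cluster points is Opial's \cite{Opi67}. The single line \eqref{e:cluster} replaces the product space operator of \cite{AT22}, the sum theorem that gives its maximality, and the weak--strong closedness of its graph.
\item
The idea of deriving a rate from a bound like \eqref{e:reverse} is also from \cite{LM79}; the bound itself is in \cite[Lemma~2.3(i)]{MV18} and \cite[Lemma~3.7(i)]{DP19}. It replaces the contraction estimate for $2J_1-\Id$. The constant $\rho$ is not optimal in general, and sharper constants are given in \cite{Gis17,DP19}. No particular rate is asserted in \cite[Theorem~3.2]{DP18}.
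\item
The proof in \cite{DP18} needs the identities $J_{\omega(A+B)}(r)=\theta\zer(A_\sigma+B_\tau)-q$ and $\zer(A_\sigma+B_\tau)=J_1(\Fix T)$, together with a uniqueness result for zeros. Here it is enough to build a fixed point from a solution, and \eqref{e:key} supplies the rest.
\end{enumerate}
\end{remark}

\begin{remark}[two by-products]
The same proof gives slightly more.
\begin{enumerate}
\item
In \eqref{e:reverse}, Lipschitz continuity is used only relative to the point $p$. Suppose merely that $\|u'-u\|\leq\ell\|p'-p\|$ whenever $u\in Ap$, $u'\in Ap'$, and $p'$ lies in some fixed neighborhood of $p$. Since $Sx_n\to p$, \eqref{e:reverse} holds for all large $n$, and the convergence is still eventually linear with factor $\rho$.
\item
If $\nu:=\gamma(\theta\beta+\tau)>0$, then Theorem~\ref{t:main}\ref{t:weak} extends to $\kappa=1$. Indeed, the second inequality in \eqref{e:two} gains the term $\nu\|b\|^2$, so $4\kappa\nu\|J_1x_n-z-Fx_n\|^2$ can also be subtracted in \eqref{e:descent}. Hence $Fx_n\to0$, which was the only use of $\kappa<1$. Compare \cite[Theorem~6]{ACT21}, whose proof uses negatively averaged operators.
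\end{enumerate}
\end{remark}

\section{Applications}
\label{s:appl}

We now recover the two applications in \cite[Section~4]{DP18}, keeping the parameters and notation of Section~\ref{s:main}.

Let $f\colon X\to\left]-\infty,+\infty\right]$ be proper and lower semicontinuous. For $\lambda\in\RPP$, the \emph{proximity operator} $\prox_{\lambda f}$ maps $x$ to the set of minimizers of $f+\frac{1}{2\lambda}\|\cdot-x\|^2$. We call $f$ \emph{$\alpha$-convex} if $h:=f-\frac{\alpha}{2}\|\cdot\|^2$ is convex. The Fr\'echet subdifferential of $f$ is then $\widehat{\partial}f=\partial h+\alpha\Id$, where $\partial$ is the convex subdifferential. In other words,
\begin{equation}
\label{e:subgrad}
u\in\widehat{\partial}f(p)\iff\forall y\in X,\quad f(y)\geq f(p)+\scal{u}{y-p}+\frac{\alpha}{2}\|y-p\|^2.
\end{equation}
The subdifferential of a proper lower semicontinuous convex function is maximally monotone \cite[Theorem~20.25]{BC17}, so $\widehat{\partial}f$ is maximally $\alpha$-monotone.

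\begin{corollary}[proximity operator of a sum]
\label{c:prox}
Let $f$ and $g$ be proper and lower semicontinuous, with $f$ $\alpha$-convex and $g$ $\beta$-convex, and take $(A,B)=(\widehat{\partial}f,\widehat{\partial}g)$. Assume \eqref{e:sigma-tau}, $1+\gamma\sigma>0$, $1+\gamma\tau>0$, and $r\in\ran(\Id+\omega(A+B))$. Then the conclusions of Theorem~\ref{t:main} hold with $p=\prox_{\omega(f+g)}(r)$, and the resolvents on the right of \eqref{e:explicit} are $\prox_{\frac{\gamma\theta}{1+\gamma\sigma}f}$ and $\prox_{\frac{\gamma\theta}{1+\gamma\tau}g}$.
\end{corollary}
\begin{proof}
Theorem~\ref{t:main} applies. Write $r=p+\omega(u+v)$ with $u\in Ap$ and $v\in Bp$, and let $\varphi:=f+g+\frac{1}{2\omega}\|\cdot-r\|^2$. Adding \eqref{e:subgrad} for $f$ and for $g$ yields
\begin{equation}
\forall y\in X,\quad\varphi(y)\geq\varphi(p)+\frac12\Big(\alpha+\beta+\frac1\omega\Big)\|y-p\|^2.
\end{equation}
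As $\alpha+\beta+1/\omega>0$, the point $p$ is the only minimizer of $\varphi$. For $\lambda:=\gamma\theta/(1+\gamma\sigma)>0$, we have $\alpha+1/\lambda>0$ by \eqref{e:sigma-tau}, and $J_{\lambda A}$ has full domain by \eqref{e:explicit}. The same computation with $f$ alone therefore gives $J_{\lambda A}=\prox_{\lambda f}$. The argument for $g$ is identical.
\end{proof}

For a nonempty closed convex set $C\subseteq X$, let $\iota_C$ be its \emph{indicator function}, $N_C:=\partial\iota_C$ its \emph{normal cone} operator, and $P_C$ its \emph{projector}. Then $\prox_{\lambda\iota_C}=P_C$ for every $\lambda\in\RPP$.

\begin{corollary}[projection onto an intersection]
Let $C$ and $D$ be closed convex sets with $C\cap D\neq\varnothing$, and take $(A,B)=(N_C,N_D)$. Assume that $\sigma>0$, $\tau\geq0$, and $r\in\ran(\Id+N_C+N_D)$. Then the resolvents on the right of \eqref{e:explicit} are $P_C$ and $P_D$, and
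\begin{equation}
Sx_n=P_C\left(\frac{\theta(x_n+\gamma r_A)}{1+\gamma\sigma}-q\right)\to P_{C\cap D}(r)\quad\text{strongly}.
\end{equation}
If $\kappa<1$, then $(x_n)_\nnn$ converges weakly to some $\overline{x}\in\Fix T$ with $S\overline{x}=P_{C\cap D}(r)$.
\end{corollary}
\begin{proof}
Since normal cones are invariant under positive scaling, $\omega(N_C+N_D)=N_C+N_D$. Apply Corollary~\ref{c:prox} with $(f,g)=(\iota_C,\iota_D)$ and $\alpha=\beta=0$, noting that $\iota_C+\iota_D=\iota_{C\cap D}$.
\end{proof}

\end{document}
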